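# A Self-Tuning Q-Learning Routine for Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider model-free reinforcement learning for a linear system with Gaussian process and measurement noises. Temporal-difference estimates are biased in this setting, and a finite window of past data generally only reduces the bias. We show that the bias can be made to do the work of the Kalman filter. Our least-squares Q-learning routine uses a window as long as the system order, together with its own past greedy actions. It estimates no system matrix, covariance or state. The system is controllable, observable and of known order, and the data come from a stabilizing static output gain with probing noise. With exact expectations, the routine has a unique fixed point, which is the optimal Linear Quadratic Gaussian (LQG) policy when the whole action is stored. Each iteration performs one exact step of the control Riccati equation and one of the filter Riccati equation. Under a generic observability condition on the optimal controller, the learned controller converges to the LQG optimum from every positive semidefinite initial value function, at every noise level. Under the same condition, one trajectory of length $\tau$ gives excess cost $O(1/\tau)$, with a system-dependent constant. No positive-real condition is needed, whereas an averaged variant can be unstable without one.**

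***Index Terms*— Linear Quadratic Gaussian Control, Reinforcement Learning, Self-Tuning Regulators**

## I. Introduction

Reinforcement Learning (RL) based on dynamic programming presumes that the learner observes the state. Physical sensors are noisy, and a noisy measurement is not a Markov state. The Linear Quadratic (LQ) problem is the simplest setting in which to ask whether Temporal Difference (TD) learning can still find the optimal controller.

Adib Yaghmaie, Gustafsson and Ljung [1] studied this question for noisy measurements of the full state. Building on [2], they fit a quadratic value function of the measurement and use it as the target for a Quality ($Q$) function. Their convergence results assume small estimation errors, but they also show that the estimates are biased. Their policies are static, since a Kalman filter appears to require a model. They state the LQG problem as their Problem 2 without learning its solution, and they leave sample complexity and partial observation open.

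A window of past inputs and outputs is an exact state for a noise-free system [3]. With noise it is only approximate, and guarantees for finite-window RL need a window that grows with the required accuracy [4], [5]. Closed-form examples of the resulting bias are given in [6].

Other approaches to LQG do not use TD learning. Cost-driven representation learning factorizes a regression on a long history and then fits a latent model [7]. Policy search is analyzed in [8], [9]. Model-building has an excess cost quadratic in the parameter error [10], and its statistical limits are studied in [11].

Adaptive control suggests another possibility. The self-tuning regulator of Åström and Wittenmark [12] uses biased least-squares estimates, yet its limit, if there is one, is the minimum-variance controller under suitable order conditions. See [13] for weighted costs and [14] for finite regressions that become exact under feedback. Convergence of these schemes rests on a positive-real condition on the noise model and can fail without it [15]. Regressions of growing order avoid that condition [16].

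In this paper, we prove such a self-tuning property for Q-learning and the LQG cost, together with global convergence. We change the two-stage routine of [1] in two main ways. The value fit uses past data as its instrument, and the $Q$ fit receives the last $n$ greedy actions, where $n$ is the system order. Under Assumption 1 below, our contributions are as follows.

1. With exact expectations, the routine has exactly one fixed point, and the stored action there is the optimal one (Theorem 1).
2. With exact expectations, it runs both Riccati recursions, and neither disturbs the other. Under the generic Assumption 2, its controller converges globally to the LQG optimum (Theorem 2).
3. Under Assumption 2, one trajectory gives excess cost $O(1/\tau)$, with no factor $\log\tau$ (Theorem 3). For almost every instance, the number of features depends only on the dimensions (Lemma 3).
4. It matters that older actions come from older iterations. If they are all generated by the current policy and the updates are averaged, the positive-real obstruction returns (Theorem 4).

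To our knowledge, this is the first TD routine proved to reach the exact LQG optimum with a feature vector whose size is independent of the noise level and the accuracy.

Several ingredients are borrowed. Value functions of future observations, fitted with the past as an instrument, appear in [5], [17], [18]. Training each stage of a filter on the output of the previous stage is the forward training used in [19], where the stages predict observations. Our stages pass on only greedy actions.

Section II defines the problem, and Section III studies the value and quality functions. Section IV presents the routine, and Section V states its properties. Section VI gives an example, and Section VII concludes. Appendix I describes the averaged variant, and Appendix II contains the proofs.

**TABLE I: Notation.**

| Symbol | Meaning |
|---|---|
| $k$, $i$ | Time step and iteration index |
| $(a,b)$ | Column vector that stacks $a$ and $b$ |
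| $g_k=(y_k,u_k)$ | Data at time $k$ |
| $h_k=(g_{k-1},\dots,g_{k-n})$ | Window of past data |
| $\omega_k=(w_k,v_k,\eta_k)$ | Process, measurement and probing noises |
| $\rho(M)$, $\underline\mu(M)$ | Spectral radius and smallest eigenvalue |
| $\mathrm{vecv}(h)$ | Vector of the quadratic monomials in $h$ |

## II. Linear Quadratic Problem

### A. Linear Gaussian dynamical systems

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The setting of [1] is $C=I$. Data are recorded in steady state under the behavioral policy

$$u_k=K_by_k+\eta_k.\tag{2}$$

The noises $w_k,v_k,\eta_k$ are mutually independent, white, zero-mean and Gaussian, with covariances $W_w,W_v,W_\eta>0$. The matrices $A,B,C,W_w,W_v$ are unknown.

Let $L_b=A+BK_bC$. Fix $T\in\mathbb R^{n\times np}$ and define

$$Y_k=T(y_k,\dots,y_{k+n-1})=Ox_k+\nu_k,\qquad O=T\begin{bmatrix}C\\ \vdots\\ CL_b^{n-1}\end{bmatrix},\tag{3}$$

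where $\nu_k$ is linear in $\omega_k,\dots,\omega_{k+n-1}$.

*Assumption 1:* The pair $(A,B)$ is controllable, $(A,C)$ is observable, $n$ is known, $\rho(L_b)<1$, and $O$ is invertible.

Observability makes $O$ invertible for almost every $T$. When $C=I$, we take $Y_k=y_k$ and $O=I$. Assumption 1 is in force throughout.

### B. The linear quadratic optimal control problem

The running cost is $r_k=y_k^TR_yy_k+u_k^TR_uu_k$, with $R_y,R_u>0$.

*Problem 1 (LQG):* From the recorded data, find a causal output-feedback controller that minimizes the average cost

$$\lambda=\limsup_{t\to\infty}\frac1t\,\mathbf E\sum_{k=1}^t r_k.$$

### C. Iterative model-based approach

Define

$$K(P)=-(R_u+B^TPB)^{-1}B^TPA,\qquad \mathcal R(P)=C^TR_yC+A^TP(A+BK(P)),$$

$$F(\Sigma)=\Sigma C^T(C\Sigma C^T+W_v)^{-1},\qquad \mathcal S(\Sigma)=A(I-F(\Sigma)C)\Sigma A^T+W_w.$$

We use the following standard facts [20], [21]. The maps $\mathcal R$ and $\mathcal S$ have unique positive semidefinite fixed points $P^*>0$ and $\Sigma^*>0$. Their iterates converge to these points from every positive semidefinite matrix. With $K^*=K(P^*)$ and $F^*=F(\Sigma^*)$, the matrices

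$$L=A+BK^*,\qquad \bar A=(I-F^*C)A$$

are stable. The optimal cost $\lambda^*$ is attained by $u_k=K^*\hat x_k$, where

$$\hat x_k=\bar A\hat x_{k-1}+(I-F^*C)Bu_{k-1}+F^*y_k.\tag{4}$$

On the stationary data, $\hat x_k=\mathbf E[x_k\mid y_k,g_{k-1},g_{k-2},\dots]$.

We also need the filter of depth $n+i$,

$$\bar x^i_k=\mathbf E[x_k\mid y_k,g_{k-1},\dots,g_{k-n-i}],\qquad \Sigma^i=\mathrm{Cov}(x_k\mid g_{k-1},\dots,g_{k-n-i}).$$

By (2), $u_k$ adds no information about $x_k$ once $y_k$ is known. Hence $\Sigma^{i+1}=\mathcal S(\Sigma^i)$. With $F_i=F(\Sigma^i)$ and $\bar A_i=(I-F_iC)A$,

$$\bar x^i_k=\bar A_i\bar x^{i-1}_{k-1}+(I-F_iC)Bu_{k-1}+F_iy_k.\tag{5}$$

## III. Value and Quality Functions

An *agent state* $s_k$ is a finite vector of time-invariant linear functions of $(y_k,g_{k-1},g_{k-2},\dots)$ that includes $y_k$ and $h_k$. The symbol $\langle\cdot\rangle$ denotes expectation in the *exact* version of the routine, and $\frac1\tau\sum_{k=1}^\tau$ in the *sampled* version.

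### A. Quality function

Let the value function be $Y_k^TZY_k$, and put $\phi_k=(s_k,u_k)$. As in [1, (29)–(31)], we fit a symmetric kernel $G$ by least squares:

$$\min_{G,c}\ \big\langle(r_k+Y_{k+1}^TZY_{k+1}-c-\phi_k^TG\phi_k)^2\big\rangle.\tag{6}$$

The intercept $c$ takes the place of the average cost. Partition $G$ according to $(s_k,u_k)$. The greedy gain, action and value are

$$\Theta=-G_{uu}^{-1}G_{us},\qquad \bar u_k=\Theta s_k,\qquad V_k=s_k^T(G_{ss}+G_{su}\Theta)s_k.\tag{7}$$

*Lemma 1:* Let $Z\ge0$, $P=O^TZO$ and $\bar x_k=\mathbf E[x_k\mid s_k]$. For every agent state, the exact fit (6) gives

$$\bar u_k=K(P)\bar x_k,\qquad V_k=y_k^TR_yy_k+\bar x_k^T(\mathcal R(P)-C^TR_yC)\bar x_k.$$

So the bias of the $Q$ fit consists of replacing the state by its conditional mean, which is what the LQG controller requires.

### B. Value function

We return from $V_k$ to a function of $Y_k$ by two-stage least squares. With the instrument $\psi_k=(1,\mathrm{vecv}(h_k))$, the new symmetric kernel $Z^+$ solves

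$$\min_{Z^+,c}\ b^T\langle\psi_k\psi_k^T\rangle^{-1}b,\qquad b=\big\langle\psi_k(V_k-Y_k^TZ^+Y_k-c)\big\rangle.\tag{8}$$

*Lemma 2:* For every agent state, the exact fit (8) has a unique solution, and $O^TZ^+O=\mathcal R(P)$.

*Remark 1:* The instrument in [1] is built from the current measurement. Contrary to [1, Lemma 9], $\mathbf E[x_kv_k^T\mid y_k]$ does not vanish in general. It does vanish if one conditions on past data instead. None of our proofs uses a result of [1].

## IV. Proposed Model-Free Algorithm

Fix a nonzero row vector $\Gamma\in\mathbb R^{1\times m}$. The routine stores the scalar $a_k=\Gamma\bar u_k$. For a single input, take $\Gamma=1$.

> **Algorithm 1** Self-tuning Q-learning
>
> 1. **Initialize:** Select $Z^0\ge0$. In the exact version, set $\vartheta=0$. In the sampled version, record $g_1,\dots,g_{\tau+n}$, set all signals to zero for $k\le0$, and set $\vartheta=\tau^{-1/4}$.
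> 2. **for** $i=0,1,2,\dots$ **do**
> 3. &emsp;If $i\ge n$, form the *short state* $s^i_k=(y_k,h_k,a^{i-n}_{k-n},\dots,a^{i-1}_{k-1})$.
> 4. &emsp;If $i<n$ or $\underline\mu(\langle s^i_ks^{iT}_k\rangle)\le\vartheta$, use instead the *raw window* $s^i_k=(y_k,g_{k-1},\dots,g_{k-n-i})$.
> 5. &emsp;Fit $G^i$ by (6), using $Z^i$.
> 6. &emsp;Compute $\Theta^i,\bar u^i_k,V^i_k$ by (7), and store $a^i_k=\Gamma\bar u^i_k$.
> 7. &emsp;Fit $Z^{i+1}$ by (8).

In **Line 3**, the action from $j$ time steps ago is taken from $j$ iterations ago. We call this *staggering*. **Line 4** starts the routine and guards against collinear regressors. **Lines 5–7** use only regressions with scalar Bellman targets. All iterations reuse the same data.

An iteration that uses the short state returns the controller

$$u_k=\Theta\,(y_k,h_k,\Gamma u_{k-n},\dots,\Gamma u_{k-1})\tag{9}$$

with $\Theta=\Theta^i$. We denote its average cost by $\lambda(\Theta)$.

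## V. Analysis of the Proposed Algorithm

### A. The self-tuning property

A *fixed point* consists of a matrix $Z\ge0$ and a signal $a_k$ with two properties. First, $a_k$ is a time-invariant linear function of $(y_k,g_{k-1},\dots)$ with finite variance. Second, the exact steps (6)–(8) with $s_k=(y_k,h_k,a_{k-n},\dots,a_{k-1})$ return $Z^+=Z$ and $\Gamma\bar u_k=a_k$.

In the next theorem only, $\Gamma$ may have any number of rows, and the regressors may be collinear.

*Theorem 1:* There is exactly one fixed point, namely

$$O^TZO=P^*,\qquad a_k=\Gamma K^*\hat x_k.$$

If $\Gamma=I$, or if $(\bar A,\Gamma K^*)$ is observable, its greedy action is the LQG action $K^*\hat x_k$.

### B. Separation and global convergence

*Assumption 2:* The pair $(\bar A,\Gamma K^*)$ is observable.

For a single input, this says that the state of the optimal controller is observable from its output.

*Theorem 2:* Run the exact version of Algorithm 1 from any $Z^0\ge0$, and let $P^i=O^TZ^iO$. Then, for all $i\ge0$,

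$$P^{i+1}=\mathcal R(P^i),\qquad \bar u^i_k=K(P^i)\,\bar x^i_k.\tag{10}$$

In particular, $\bar u^i_k\to K^*\hat x_k$ in mean square. Under Assumption 2, the raw window is used only finitely often and $\Theta^i$ converges to a gain $\Theta^*$. The controller (9) with this gain is stabilizing, and $\lambda(\Theta^*)=\lambda^*$.

*Lemma 3:* Fix $\Gamma$. Outside a Lebesgue-null set of instances $(A,B,C,T,K_b,W_w,W_v,W_\eta,R_y,R_u,Z^0)$, Assumption 2 holds and the exact version uses the raw window only for $i<n$. The same is true within the family $C=I$, $Y_k=y_k$.

### C. Sample and computational complexity

*Theorem 3:* Let Assumption 2 hold, and fix $Z^0\ge0$. There are constants $c$, $i_0$ and $\gamma<1$, depending only on the instance and $\Gamma$, with the following property. Let $\delta\in(0,1)$, $\ell=\log(e^2/\delta)$ and $\tau\ge c\ell^8$. With probability at least $1-\delta$, every iteration of the sampled version is well defined, and for all $i\ge i_0$ the short state is used, the controller (9) is stabilizing, and

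$$\lambda(\Theta^i)-\lambda^*\le c\Big(\gamma^i+\frac{\ell^4}{\tau}\Big).\tag{11}$$

Thus $O(\log\tau)$ iterations give the same order in $\tau$ as certainty equivalence with a root-$\tau$ consistent model [10]. An iteration with the short state costs $O(\tau d^4+d^6)$ operations, where $d=p+m+n(p+m+1)$.

### D. Why the actions are staggered

Define

$$\chi(\zeta)=\det(I-\zeta\bar A)=1-\sum_{j=1}^n\alpha_j\zeta^j.\tag{12}$$

This is the analogue of the noise polynomial in self-tuning theory. Theorems 1–3 place no condition on it. The averaged variant in Appendix I behaves differently.

*Theorem 4:* Let $C=I$ and let Assumption 2 hold. Suppose that $\mathrm{Re}\,\chi(\zeta_0)<0$ for some $|\zeta_0|=1$. Then there is a stabilizing $K_b$ such that, for every step size $\epsilon>0$, the Jacobian of the averaged update (13) at the optimum has an eigenvalue of modulus greater than one.

The mechanism is that of [15]. Its hypothesis on $\chi$ holds, for example, when $n=2$, both eigenvalues of $A$ are near $0.9$, and $W_v$ is large. Algorithm 1 converges on the same data.

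## VI. An Analytical Example

Let $A=B=C=W_w=\Gamma=1$, $W_v=\sigma^2$ and $Z^0>0$. Then

$$\Sigma^*=\tfrac12\big(1+\sqrt{1+4\sigma^2}\big),\qquad \bar A=1-1/\Sigma^*.$$

Completing the square shows that every stabilizing linear controller has cost

$$\lambda=P^*+R_y\sigma^2+(R_u+P^*)\,\mathbf E(u_k-K^*x_k)^2.$$

**Static gain.** The policy $K^*y_k$ sought in [1] has $\mathbf E(u_k-K^*x_k)^2=K^{*2}\sigma^2$. The LQG policy has $K^{*2}(\Sigma^*-1)<K^{*2}\sigma$.

**Raw window.** A window of depth $1+i$ leaves the error $\mathbf E(\bar x^i_k-\hat x_k)^2=\Sigma^{i+1}-\Sigma^*>0$. Since $\Sigma^{i+1}-\Sigma^*=\bar A_i\bar A(\Sigma^i-\Sigma^*)$, each further lag asymptotically multiplies this error by $\bar A^2$. For large $\sigma$, that factor is about $1-2/\sigma$.

**Algorithm 1.** The four signals $(y_k,y_{k-1},u_{k-1},a_{k-1})$ give the exact optimum for every $\sigma>0$.

## VII. Conclusion and Future Works

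Under Assumptions 1 and 2, measurement noise does not prevent a TD routine with finitely many features from solving the LQG problem. The biased $Q$ fit performs the filter update, and the stored greedy actions carry the filter state.

The results have limits. They need Gaussian noise and off-policy data from a stabilizing static gain. Early iterates are not guaranteed to stabilize the system. The constant in (11) is not explicit and may be large when Assumption 2 nearly fails, so model-building may still be better by a large constant factor. Sharp constants and an on-policy version remain open.

## Appendix I: The Averaged Variant

This variant combines the classical self-tuning memory with slow updates in the spirit of [1]. Hold $Z$ at its optimal value. For a row vector $\theta$, generate the stored actions recursively:

$$a_k=\theta s_k,\qquad s_k=(y_k,h_k,a_{k-n},\dots,a_{k-1}).$$

Apply the exact steps (6)–(7) to this stationary agent state, put $\theta^+=\Gamma\Theta$, and update

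$$\theta\leftarrow\theta+\epsilon(\theta^+-\theta).\tag{13}$$

Under Assumption 2, the recursion for $a_k$ at $\theta^*=\Gamma\Theta^*$ has the stable denominator $\chi$; see (17). The update is therefore well defined near its fixed point $\theta^*$.

## Appendix II: The Proofs

For jointly Gaussian zero-mean vectors $\xi,\phi$ and $\bar\xi=\mathbf E[\xi\mid\phi]$, we have

$$\mathbf E[\xi^TM\xi\mid\phi]=\bar\xi^TM\bar\xi+\text{constant}.\tag{14}$$

Spans and projections refer to the Hilbert space of random variables with finite variance.

*Lemma 4:* (a) For every $l\ge0$, the vector $(g_k,\dots,g_{k+l})$ has positive definite conditional covariance given $g_{k-1},g_{k-2},\dots$.

(b) The conditional mean of $x_k$, given any linear functions of the data that include $h_k$, has positive definite covariance.

*Proof:* (a) In a nonzero linear combination, the latest $g_t$ that occurs contributes a nonzero combination of $(v_t,\eta_t)$. This is independent of the remaining terms and of the earlier data.

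(b) For $1\le j\le n$, $\eta_{k-j}=u_{k-j}-K_by_{k-j}$ is linear in $h_k$. Hence the conditional mean has the same correlation with it as $x_k$ does, namely $L_b^{j-1}BW_\eta$. These matrices together have rank $n$, since $(L_b,B)$ is controllable. ∎

### A. Proof of Lemma 1

By (1) and (3), $Y_{k+1}$ equals $O(Ax_k+Bu_k)$ plus noise independent of $(x_k,\phi_k)$. By (2), $\mathbf E[x_k\mid\phi_k]=\bar x_k$. By (14), the conditional mean of the target in (6) is

$$y_k^TR_yy_k+u_k^TR_uu_k+(A\bar x_k+Bu_k)^TP(A\bar x_k+Bu_k)+\text{constant}.$$

This belongs to the fitted class, so it is the least-squares fit. Given $s_k$, the input has a nondegenerate Gaussian law. The fit is therefore determined for all $u$ and all $s$ in the support of $s_k$. Minimizing over $u$ gives the claim. ∎

### B. Proof of Lemma 2

Let $\check x=\mathbf E[x_k\mid h_k]$. Since $s_k$ includes $h_k$, the conditional means of $\bar x_k$, $y_k$ and $Y_k$ given $h_k$ are $\check x$, $C\check x$ and $O\check x$. By Lemma 1 and (14),

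$$\mathbf E[V_k-Y_k^TZ^+Y_k\mid h_k]=\check x^T(\mathcal R(P)-O^TZ^+O)\check x+\text{constant}.$$

This expression lies in the span of $\psi_k$, so the objective in (8) is its mean-square distance from $c$. By Lemma 4(b), $\check x$ is nondegenerate. The objective vanishes exactly when $O^TZ^+O=\mathcal R(P)$ and $c$ equals the constant. ∎

### C. Proof of Theorem 1

By Lemma 2, $Z^+=Z$ if and only if $O^TZO=P^*$. Put $\kappa=\Gamma K^*$ and $S_k=\mathrm{span}(s_k)$. By Lemma 1, the remaining condition is $a_k=\kappa\,\mathbf E[x_k\mid s_k]$.

*Existence.* Iterating (4) gives

$$\hat x_{k-n+l}=\bar A^l\hat x_{k-n}+\text{a linear function of }(y_k,h_k),\qquad 0\le l\le n,\tag{15}$$

where $y_k$ occurs only for $l=n$. Let $a_k=\kappa\hat x_k$. By the Cayley–Hamilton theorem, $a_k-\sum_j\alpha_ja_{k-j}$ is linear in $(y_k,h_k)$. Thus $a_k\in S_k$, and

$$\kappa\,\mathbf E[x_k\mid s_k]=\mathbf E[a_k\mid s_k]=a_k.$$

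If $\Gamma=I$, this says $\bar u_k=K^*\hat x_k$. If $(\bar A,\kappa)$ is observable, (15) gives $\hat x_{k-n}\in S_k$ and then $\hat x_k\in S_k$, with the same conclusion.

*Uniqueness.* At any fixed point, we can write

$$a_t=\theta_0y_t+\sum_{j=1}^n\theta_j\xi_{t-j},\qquad \xi_t=(g_t,a_t).$$

Define $\sigma_t=(\sigma_{t,1},\dots,\sigma_{t,n})$ by $\sigma_{t,l}=\sum_{j=l}^n\theta_j\xi_{t+l-1-j}$, and set $\sigma_{t,n+1}=0$. Then

$$a_t=\theta_0y_t+\sigma_{t,1},\qquad \sigma_{t+1,l}=\sigma_{t,l+1}+\theta_l\xi_t.$$

So $X_t=(x_t,\sigma_t)$ is stationary, depends only on $\omega_{<t}$, and $X_{t+1}$ is linear in $(X_t,\omega_t)$.

We claim that $\sigma_t\in S_0$ for $-n\le t\le0$. Put $t'=t+l-1$. If $t'>0$, the definition of $\sigma_{t,l}$ involves only $\xi_{-n+1},\dots,\xi_{-1}$. If $t'\le0$, then

$$\sigma_{t,l}=a_{t'}-\theta_0y_{t'}-\sum_{j=1}^{l-1}\theta_j\xi_{t'-j},$$

and every term lies in $S_0$, because $a_0\in S_0$. This proves the claim.

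Let $e$ be any component of $\kappa x_0-a_0$, so that $e\perp S_0$. Let $U$ be the forward time shift and $\mathcal X=\mathrm{span}(X_0)$. The map $\mathcal Tf=U\,\mathbf E[f\mid\omega_{<-1}]$ sends $\mathcal X$ into itself. Define

$$f_j=U^j\,\mathbf E[e\mid\omega_{<-j}].$$

Then $f_0\in\mathcal X$ and $f_j=\mathcal T^jf_0$. By stationarity,

$$\mathbf E[f_j\sigma_0]=\mathbf E[e\,\sigma_{-j}],\qquad \mathbf E[f_jg_{-1}]=\mathbf E[e\,g_{-1-j}].$$

By the first identity and the claim, $f_0,\dots,f_n$ lie in the orthogonal complement of $\mathrm{span}(\sigma_0)$ in $\mathcal X$. That space has dimension at most $n$, so these $n+1$ vectors are dependent. Hence $\mathrm{span}(f_0,\dots,f_{n-1})$ is $\mathcal T$-invariant and contains every $f_j$.

The second identity vanishes for $0\le j<n$, and therefore for all $j\ge0$. So $e$ is orthogonal to $y_0$ and to all past data. Since $a_0$ is a linear function of those data, $a_0=\kappa\hat x_0$. ∎

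### D. Proof of Theorem 2

Lemma 2 gives the recursion for $P^i$. By Lemma 1, (10) follows once we show $\mathbf E[x_k\mid s^i_k]=\bar x^i_k$. We use induction on $i$. The statement is immediate when the raw window is used.

For $i\ge n$, let $z^i_k=(a^{i-n}_{k-n},\dots,a^{i-1}_{k-1})$ and $\kappa_j=\Gamma K(P^j)$. The induction hypothesis and (5) give

$$z^i_k=\mathcal O_i\,\bar x^{i-n}_{k-n}+\text{a linear function of }h_k,\tag{16}$$

where the square matrix $\mathcal O_i$ has the rows

$$\kappa_{i-n+l}\bar A_{i-n+l}\cdots\bar A_{i-n+1},\qquad l=0,\dots,n-1.$$

The short state has nonsingular covariance if and only if $\mathcal O_i$ is invertible. Indeed, a left null vector of $\mathcal O_i$ gives a linear relation between $z^i_k$ and $h_k$. Conversely,

$$\bar x^{i-n}_{k-n}=(I-F_{i-n}C)\,\mathbf E[x_{k-n}\mid g_{k-n-1},\dots,g_{k-n-i}]+F_{i-n}y_{k-n}.$$

The matrix $I-F(\Sigma)C=(I+\Sigma C^TW_v^{-1}C)^{-1}$ is invertible. The conditional mean is nondegenerate by Lemma 4(b), and $(y_k,h_k)$ is nondegenerate given the earlier data by Lemma 4(a).

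Thus, whenever the short state is used, (16) puts $\bar x^{i-n}_{k-n}$ in its span. By (5), $\bar x^i_k$ is in its span too. Because of the staggering, each entry of $s^i_k$ is a function of $(y_k,g_{k-1},\dots,g_{k-n-i})$. The tower property now gives $\mathbf E[x_k\mid s^i_k]=\bar x^i_k$, which proves (10). Mean-square convergence follows from $P^i\to P^*$ and martingale convergence.

Now let Assumption 2 hold. Denote by $z^*_k$ and $s^*_k$ the vectors built from $a^*_k=\kappa\hat x_k$. The matrix $\mathcal O_*$ with rows $\kappa\bar A^l$, $0\le l<n$, is invertible. The argument above shows that $s^*_k$ has nonsingular covariance. The short states converge to $s^*_k$ in mean square, so they are eventually always used. Their regression coefficients $\Theta^i$ converge to the unique $\Theta^*$ with $\Theta^*s^*_k=K^*\hat x_k$.

By (15), there is a matrix $M_0$ such that

$$\hat x_k=Mz^*_k+M_0(y_k,h_k),\qquad M=\bar A^n\mathcal O_*^{-1},\qquad \kappa M=[\alpha_n\ \cdots\ \alpha_1].\tag{17}$$

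This identity is algebraic: it holds along every solution of (4), for arbitrary inputs and outputs. Also, $\Theta^*=K^*[M_0\ \ M]$.

Run (9) with $\Theta^*$ from any window $h_0$. Since $\mathcal O_*$ is invertible, there is a unique $\hat x_{-n}$ for which (4) gives $\kappa\hat x_{-j}=\Gamma u_{-j}$, $1\le j\le n$. By (17) and induction, $u_k=K^*\hat x_k$ for all $k\ge0$. So (9) is the LQG controller with some filter initialization. It is stabilizing and has cost $\lambda^*$. ∎

### E. Proof of Lemma 3

By the preceding proof, it suffices to show that $\det\mathcal O_*$ and each $\det\mathcal O_i$ vanish only on null sets.

Each $\det\mathcal O_i$ is a rational function of the instance. By the implicit function theorem for the Riccati equations, $\det\mathcal O_*$ is real analytic wherever $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the weights and covariances are positive definite. This domain is connected, as one sees by scaling $A$ to zero. It is therefore enough to find, for each determinant, one point where it is nonzero.

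Take $K_b=0$ and a stable diagonal $A$ with distinct nonzero entries. Take $C,T$ with $O$ invertible; the choice $C=O=I$ is allowed. Let

$$P_\infty=\sum_{j\ge0}(A^T)^jC^TR_yCA^j>0,$$

and choose $B$ with $B\Gamma^T=P_\infty^{-1}\mathbf 1$. For $R_u=tI$ and $t\to\infty$, we have $t\kappa\to-\mathbf 1^TA$. Fix $t$ large enough that $\kappa$ has no zero entry. Then $(A,\kappa)$ is observable.

Choose $Z^0$ so that $P^0=P^*$, which gives $\kappa_j=\kappa$ for all $j$. Finally, let $W_v=t'I$ with $t'\to\infty$. The matrices $\Sigma^j,\Sigma^*$ are bounded by $\mathrm{Cov}(x_k)$, which does not depend on $t'$. Hence $\bar A_j,\bar A\to A$, and $\mathcal O_i,\mathcal O_*$ tend to the invertible observability matrix of $(A,\kappa)$. ∎

### F. Proof of Theorem 3

Choose $\rho(\bar A)<\rho_1<1$ and $1<\beta<1/\rho_1$. The constant $c$ may change from line to line.

*Step 1: The iteration is a smooth map.* Represent a signal $f_0y_k+\sum_{j\ge1}f_jg_{k-j}$ by its coefficients, with norm $\sum_j\beta^j\|f_j\|_1$. Call the resulting Banach space $\mathcal B$. The map from $\mathcal B$ to random variables is continuous, and it is injective by Lemma 4(a). A delay of one step multiplies the norm by $\beta$. In both versions, the stored actions have finitely supported coefficients. The state of the iteration is

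$$\Xi^i=(Z^i,a^{i-n},\dots,a^{i-1}).$$

Let $\mathsf m$ be the array of expectations of products of at most four coordinates of the vectors $g_{k-j}$, $j\ge-n$. Let $\hat{\mathsf m}$ be the corresponding array of sample averages of the zero-padded data. For an entry, let $J$ be the sum of the absolute values of its lags. Give arrays the norm $\sup\beta^{-J}|\text{entry}|$.

The average of a product of at most four signals is a bounded multilinear function of their coefficients and of the array. Steps (6)–(8) combine such averages with matrix products and inverses. In the exact iteration, all these inverses exist, by Line 4, $G_{uu}=R_u+B^TPB>0$, and Lemmas 2 and 4. They also exist at the fixed point $\Xi^*$.

Hence, for either choice of agent state in Lines 3–4, the outputs of an iteration are smooth functions of the previous outputs and of the array, near the exact values. Write $\Phi(\Xi,\mathsf m)$ for the map that uses the short state. The sampled version applies the same maps with $\hat{\mathsf m}$ in place of $\mathsf m$.

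*Step 2: The moment error.* By Isserlis' formula, the covariance between a product at time $k$ and the same product at time $k'$ is a bounded number of terms. Each term contains an autocovariance of $g$ that links the two times. These autocovariances are summable, so the time average has variance at most $c/\tau$, uniformly in the lags.

Zero padding changes at most $J$ summands. Each entry of $\hat{\mathsf m}-\mathsf m$ therefore has $L^2$ norm at most $c(1+J)\tau^{-1/2}$.

A polynomial of degree at most four in Gaussian variables satisfies $\|X\|_q\le(q-1)^2\|X\|_2$ for $q\ge2$ [22, Ch. 5]. Bound the supremum in the array norm by the weighted sum, and apply Markov's inequality with $q=\ell$. With probability at least $1-\delta$,

$$\Delta:=\|\hat{\mathsf m}-\mathsf m\|\le c\,\ell^2\tau^{-1/2}.\tag{18}$$

*Step 3: The exact iterates converge in norm.* Let $\varepsilon_k=y_k-C(A\hat x_{k-1}+Bu_{k-1})$ be the innovation. Subtracting (4) from (5) gives

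$$\bar x^i_k-\hat x_k=\bar A_i(\bar x^{i-1}_{k-1}-\hat x_{k-1})+(F_i-F^*)\varepsilon_k.$$

The components of $\hat x$ and $\varepsilon$ belong to $\mathcal B$. Use a norm on $\mathbb R^n$ in which $\|\bar A\|<\rho_1$. For large $i$,

$$\|\bar x^i-\hat x\|\le\beta\rho_1\|\bar x^{i-1}-\hat x\|+o(1).$$

Together with (10), this gives $\Xi^i\to\Xi^*$.

*Step 4: The fixed point is exponentially stable.* We show that $D_\Xi\Phi(\Xi^*,\mathsf m)$ has spectral radius less than one.

By Lemma 2, the update of $P$ does not depend on the stored actions. Its derivative is $\delta P\mapsto L^T\delta P\,L$, with spectral radius $\rho(L)^2<1$. The full derivative is block triangular, so it remains to treat the actions with $P=P^*$.

Let $z_k$ be a perturbed vector of stored actions, and let $\Pi_k$ project on $\mathrm{span}(y_k,h_k,z_k)$. By (17),

$$\Pi_kx_k=\Pi_k\hat x_k=\hat x_k+(I-\Pi_k)M(z_k-z^*_k).\tag{19}$$

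Let $\Pi^*_k$ project on $S^*_k=\mathrm{span}(s^*_k)$. By Lemma 1, (17) and (19), the linearized action errors satisfy

$$d^i_k=(I-\Pi^*_k)\sum_{j=1}^n\alpha_jd^{i-j}_{k-j}.\tag{20}$$

Start (20) from arbitrary $d^{-n},\dots,d^{-1}\in\mathcal B$, and set $D_i=d^i_i$. For $i\ge0$, we have $D_i\perp S^*_i$. Moreover, $D_i$ is a function of $(y_i,g_{i-1},\dots)$, so it is orthogonal to $\eta_t$ and $\varepsilon_{t+1}$ for all $t\ge i$.

Now $\hat x_t\in S^*_t$ by (17), and

$$u_t=K_by_t+\eta_t,\qquad y_{t+1}=C(A\hat x_t+Bu_t)+\varepsilon_{t+1},\qquad a^*_t=\kappa\hat x_t.$$

It follows that $S^*_{t+1}\subseteq S^*_t+\mathrm{span}(\eta_t,\varepsilon_{t+1})$. Therefore $D_i\perp S^*_t$ for all $t\ge i\ge0$.

For $i\ge n$, the projection in (20) thus has no effect, and

$$D_i=\sum_{j=1}^n\alpha_jD_{i-j}.$$

The characteristic roots of this recursion are the eigenvalues of $\bar A$. So $D_i$ is a combination of $D_0,\dots,D_{n-1}$ with coefficients bounded by $c\rho_1^i$. Seen from time $i$, these variables are delayed by at most $i$ steps. By the injectivity in Step 1,

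$$\|d^i\|\le c(\beta\rho_1)^i\max_{1\le j\le n}\|d^{-j}\|.$$

Since $\beta\rho_1<1$, the spectral radius is less than one.

*Step 5: The sampled iterates.* Denote them by $\hat\Xi^i$. By Steps 1 and 4, there are an equivalent norm, a ball around $\Xi^*$ and $\gamma<1$ such that

$$\|\Phi(\Xi,\hat{\mathsf m})-\Xi^*\|\le\gamma\|\Xi-\Xi^*\|+c\Delta\tag{21}$$

on the ball, for all small $\Delta$. We take the ball small enough that the second-moment matrix of the short state is uniformly positive definite there.

By Step 3, the exact iterate at some $i_0\ge n$ lies in the concentric ball of half the radius. By induction over the finitely many iterations before $i_0$, the sampled quantities differ from the exact ones by at most $c\Delta$, and Line 4 makes the same choice in both versions. To see the latter, note that a zero exact eigenvalue gives a sampled one at most $c\Delta\le\tau^{-1/4}$, while a positive exact eigenvalue gives a sampled one above $\tau^{-1/4}$. Both statements follow from (18) when $\tau\ge c\ell^8$.

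So $\hat\Xi^{i_0}$ lies in the ball. For small $\Delta$, (21) keeps all later iterates there, and the short state is always used. Iterating (21) and using the smoothness of the gain, we obtain

$$\|\Theta^i-\Theta^*\|\le c(\gamma^i+\Delta),\qquad i\ge i_0,$$

for the sampled gains.

*Step 6: The cost.* By Theorem 2, the controller (9) is stabilizing for $\Theta$ near $\Theta^*$. There, $\lambda(\Theta)$ is smooth, since it is given by a Lyapunov equation. It is minimized at $\Theta^*$, so

$$\lambda(\Theta)-\lambda^*\le c\|\Theta-\Theta^*\|^2.$$

Enlarging $i_0$ and $c$ if necessary, and using (18), gives (11). ∎

### G. Proof of Theorem 4

Perturb $\theta^*$ by $\delta\theta$. By (17), the stationary stored actions change to first order by $\delta a$, where

$$\delta a_k-\sum_j\alpha_j\,\delta a_{k-j}=\delta\theta\,s^*_k.$$

Linearizing $\theta^+s_k=\kappa\Pi_kx_k$ with (19) gives

$$\delta\theta^+s^*_k+\sum_j\alpha_j\,\delta a_{k-j}=(I-\Pi^*_k)\sum_j\alpha_j\,\delta a_{k-j}.$$

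Hence $(\delta\theta^+-\delta\theta)s^*_k=-\Pi^*_k\,\delta a_k$. Identify $\delta\theta$ with $\delta\theta\,s^*_0$. The Jacobian of (13) is then $I-\epsilon\mathcal J$, where

$$\mathcal J=\Pi^*_0\,\chi(U^{-1})^{-1}\big|_{S^*_0}$$

and $U$ is the forward shift. The dimension of $S^*_0$ and the bound $\|\mathcal J\|\le\max_{|\zeta|=1}|\chi(\zeta)|^{-1}$ do not depend on $K_b$.

Since $\chi(\pm1)>0$, the point $\zeta_0$ is not real. Also $n\ge2$, since $\mathrm{Re}\,\chi>0$ on the unit circle when $n=1$. For $0<t<1$, pole placement gives a stabilizing $K_b$ for which $t/\zeta_0$ is an eigenvalue of $L_b$. Let $\varphi$ be a corresponding left eigenvector.

The prediction $\check x_k=A\hat x_{k-1}+Bu_{k-1}$ lies in $S^*_k$ and is nondegenerate by Lemma 4(b). It satisfies

$$\check x_{k+1}=L_b\check x_k+(AF^*+BK_b)\varepsilon_k+B\eta_k.$$

Normalize $f=\varphi\check x_0$ to have unit variance. Then $Uf-(t/\zeta_0)f$ is orthogonal to $f$ and has variance $1-t^2$. So $\|U^{-1}f-\zeta_0f\|\to0$ as $t\to1$. The power series of $1/\chi$ is absolutely summable, which gives

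$$\|\mathcal Jf-\chi(\zeta_0)^{-1}f\|\to0.$$

Write $\mathcal J$ in orthonormal bases and pass to a convergent subsequence. The limiting matrix has the eigenvalue $1/\chi(\zeta_0)$, whose real part is negative. For some $t<1$, the matrix $\mathcal J$ therefore has an eigenvalue $\mu$ with $\mathrm{Re}\,\mu<0$. Then $|1-\epsilon\mu|>1$ for every $\epsilon>0$. ∎

## References

[1] F. Adib Yaghmaie, F. Gustafsson, and L. Ljung, "Linear quadratic control using model-free reinforcement learning," *IEEE Transactions on Automatic Control*, vol. 68, no. 2, pp. 737–752, 2023.

[2] Y. Abbasi-Yadkori, N. Lazic, and C. Szepesvári, "Model-free linear quadratic control via reduction to expert prediction," in *AISTATS*, 2019.

[3] F. L. Lewis and K. G. Vamvoudakis, "Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data," *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, vol. 41, no. 1, pp. 14–25, 2011.

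[4] A. D. Kara and S. Yüksel, "Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability," *Mathematics of Operations Research*, vol. 48, 2023.

[5] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, and W. Sun, "Provably efficient reinforcement learning in partially observable dynamical systems," arXiv:2206.12020, 2022.

[6] I. Gözel, "Learning suffers more than the policy class under partial observability: A closed-form analysis," arXiv:2608.07228, 2026.

[7] Y. Tian, K. Zhang, R. Tedrake, and S. Sra, "Can direct latent model learning solve linear quadratic Gaussian control?" in *Learning for Dynamics and Control*, 2023.

[8] K. Fallah, L. F. Toso, and J. Anderson, "On the gradient domination of the LQG problem," arXiv preprint, 2025.

[9] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

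[10] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Advances in Neural Information Processing Systems*, 2019.

[11] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[12] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, pp. 185–199, 1973.

[13] D. W. Clarke and P. J. Gawthrop, "Self-tuning controller," *Proceedings of the IEE*, vol. 122, pp. 929–934, 1975.

[14] G. Casalino, F. Davoli, R. Minciardi, and G. Zappa, "On implicit modelling theory: Basic concepts and application to adaptive control," *Automatica*, vol. 23, 1987.

[15] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Transactions on Automatic Control*, vol. 22, no. 4, pp. 539–551, 1977.

[16] L. Guo and D. Huang, "Least-squares identification for ARMAX models without the positive real condition," *IEEE Transactions on Automatic Control*, vol. 34, 1989.

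[17] B. Boots and G. J. Gordon, "Predictive state temporal difference learning," in *Advances in Neural Information Processing Systems*, 2010.

[18] M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun, "Future-dependent value-based off-policy evaluation in POMDPs," arXiv:2207.13081, 2022.

[19] W. Sun, A. Venkatraman, B. Boots, and J. A. Bagnell, "Learning to filter with predictive state inference machines," in *International Conference on Machine Learning*, 2016.

[20] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[21] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, 3rd ed. Athena Scientific, vol. I, 2005; vol. II, 2007.

[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
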